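\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}{Definition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\bH}{\mathbf{H}}
\DeclareMathOperator{\cl}{cl}

\title{An $n^{1/4-\varepsilon}$ Lower Bound on the Approximation of\\ Submodular Functions by Matroid Rank Sums}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Non-negative combinations of matroid rank functions, or matroid rank sums, form a large subclass of the monotone submodular functions. Devanur, Dughmi, Schwartz, Sharma and Singh asked how well this subclass approximates the whole class. Their work places the best factor between a constant and $O(\sqrt n\log n)$, where $n$ is the size of the ground set. We prove the following for every fixed $\varepsilon>0$ and all sufficiently large $n$ and $k$.
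\begin{itemize}
\item Some monotone submodular function has no approximation by a matroid rank sum with a factor better than $n^{1/4-\varepsilon}$.
\item Suppose $n\ge k^4$. For monotone submodular functions whose singleton values all equal $1$ and whose largest value is at most $k$, the best factor is at least $k^{1-\varepsilon}$. The exponent is optimal, since a single matroid of rank one achieves the factor $k$.
\item If each matroid may be replaced by any monotone submodular function whose non-zero marginal values lie in $[1,D]$, these lower bounds drop by at most a factor of $D$.
\end{itemize}
All functions here take the value $0$ on the empty set.
\end{abstract}

\section{Introduction}

Matroid rank functions are the basic examples of monotone submodular functions. Their non-negative combinations include all coverage functions and all weighted matroid rank functions. These \emph{matroid rank sums} also have useful algorithmic structure. The $(1-1/e)$-approximation under a matroid constraint was found for them before it was found in general~\cite{CCPV07}, and they are the valuations for which Dughmi, Roughgarden and Yan~\cite{DRY11} designed truthful-in-expectation auctions.

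How much is lost when an arbitrary monotone submodular function is replaced by a matroid rank sum? Devanur et al.~\cite{DDSSS13} studied questions of this type for several pairs of classes and posed this one as their first open problem. Formally, we seek the smallest $\theta$ such that every monotone submodular $f$ on $n$ elements, with $f(\emptyset)=0$, admits a matroid rank sum $g$ with $f\le g\le\theta f$.

For coverage functions, a lower bound follows by counting. Coverage functions have short sketches~\cite{BDFKNR12}, while submodular functions do not~\cite{BH18}. That argument says nothing about our question, because its hard functions are themselves matroid rank functions. A lower bound has to use the one property that separates matroids from other monotone submodular functions: their marginal values are $0$ or $1$. Moreover, it has to use this property in a way that survives both summation and a large multiplicative error.

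\subsection{Our Results and Techniques}

We prove a lower bound of $n^{1/4-\varepsilon}$ (Theorem~\ref{thm:n}). It comes from a nearly tight bound in terms of the range of the function (Theorem~\ref{thm:k}). If $f$ takes values between $1$ and $k$ on non-empty sets, then the function that equals $k$ on every non-empty set is a $k$-approximation. We show that, once $n\ge k^4$, no combination of matroids improves on this by a factor of more than $k^{\varepsilon}$ in the worst case. There is no restriction on the number, the ranks or the representability of the matroids. Table~\ref{tab:results} lists the bounds.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|c|c|c|}
\hline
{\bf Input Class} & {\bf Output Class} & {\bf Upper Bound} & {\bf Lower Bound}\\
\hline
Monotone submodular & Matroid rank sums & $O(\sqrt n\log n)$~\cite{GHIM09,DDSSS13} & $n^{1/4-\varepsilon}$\\
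\hline
$\cP_{n,k}$ with $n\ge k^4$ & Matroid rank sums & $k$ & $k^{1-\varepsilon}$\\
\hline
$\cP_{n,k}$ with $n\ge k^4$ & $D$-granular sums & $k$ & $k^{1-\varepsilon}/D$\\
\hline
\end{tabular}
\caption{The lower bounds are proved in this paper, for fixed $\varepsilon>0$ and large $n$ and $k$. The class $\cP_{n,k}$ and $D$-granular sums are defined in Section~\ref{sec:prelim}.}
\label{tab:results}
\end{table}

The core of the proof is a family of subsets $A_v$ of a set $L$ of size $m$ with two contrasting properties. In \emph{every} matroid on $L$ of rank at most $m^{1-\varepsilon}$, a typical $A_v$ spans almost all of $L$. Yet there is a monotone submodular function, with largest value only $m^{\varepsilon}$, in which half of the elements have marginal value at least $1$ with respect to each $A_v$. We then glue $m^3$ copies of $L$ together to turn this contrast into a multiplicative gap.

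The first property comes from error correction. We show that $A_v$ spans a slightly larger set, which spans a larger set, and so on for a constant number of steps. Each step misses a few elements. In a matroid an element is either spanned or not, so independent repetitions of a step remove all errors outside a small fixed set. For a general submodular function, a step can instead leave a small marginal value on every element. To obtain the second property we let these small values grow by a polynomial factor at each step, from about $1/m$ to $1$. The main tool there is a lemma that adds prescribed marginal values to a submodular function at a polynomial cost in its range.

\subsection{Related Work}

Goemans et al.~\cite{GHIM09} approximate every monotone submodular function within $O(\sqrt n\log n)$ by the square root of an additive function. Devanur et al.~\cite{DDSSS13} deduce the same factor for coverage functions, and hence for matroid rank sums. They derive a lower bound of $\Omega(n^{1/3}/\log^2n)$ for coverage functions, and state a constant lower bound for matroid rank sums. They also mention an upper bound of $O(\max_e f(e)/\min_e f(e))$, based on matroids induced by polymatroids~\cite[Section~44.6b]{Schrijver03}. That construction needs integer values, in which case it gives the factor $\max_e f(e)$. Our hard functions have equal singleton values, so no bound in terms of this ratio alone holds in general.

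Balkanski and Paes Leme~\cite{BP18} show that some gross substitutes function is not exactly a matroid rank sum. Dobzinski et al.~\cite{DFFP21} prove a lower bound of $\Omega(\log n/\log\log n)$ for approximating a submodular function by a single gross substitutes function. Their example is budgeted additive, and so lies within $e/(e-1)$ of a matroid rank sum~\cite{DDSSS13}. They list approximation by matroid rank sums as an open problem.

We use several earlier ideas. The gluing formula in Section~\ref{sec:main} is the expander construction of Balcan and Harvey~\cite{BH18}, with a submodular function in place of cardinality. Lemma~\ref{lem:labels} rests on a cover of a dense bipartite graph by large induced matchings, in the spirit of Ruzsa and Szemer\'edi~\cite{RS78} and of Alon, Moitra and Sudakov~\cite{AMS12}. Lemma~\ref{lem:absorb} repairs a smooth perturbation by adding a strictly submodular function, a device that also appears in the symmetry gap constructions of Vondr\'ak~\cite{Vondrak13}.

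\subsection{Preliminaries and Formal Statement of Results}\label{sec:prelim}

A \emph{polymatroid function} is a monotone submodular function $f:2^U\to\RR_+$ with $f(\emptyset)=0$. We write $n=|U|$ and $f(x\mid S)=f(S\cup\{x\})-f(S)$. For a vector $w$ we write $w(S)=\sum_{x\in S}w(x)$. A function $g$ \emph{$\theta$-approximates} $f$ if $f(S)\le g(S)\le\theta f(S)$ for all $S\subseteq U$.

\begin{definition}[Granular function]
A polymatroid function is \emph{granular} if all its non-zero marginal values are at least $1$. It is \emph{$D$-granular} if they all lie in $[1,D]$. A \emph{$D$-granular sum} is a non-negative linear combination of $D$-granular functions.
\end{definition}

The $1$-granular functions are exactly the matroid rank functions. Thus the $1$-granular sums are exactly the matroid rank sums.

\begin{definition}[Functions of range $k$]
The class $\cP_{n,k}$ consists of the polymatroid functions on $n$ elements with $f(\{e\})=1$ for every element $e$ and with $f(U)\le k$.
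\end{definition}

For a polymatroid function $h$, the \emph{closure} of $S$ is $\cl(S)=\{x:h(x\mid S)=0\}$. We need two standard consequences of submodularity. First, $S'\subseteq\cl(S)$ implies $\cl(S')\subseteq\cl(S)$. Second, $\sum_{x\in V}h(x\mid V\setminus\{x\})\le h(V)$. Hence, if $h$ is granular, then for every set $V$,
\begin{equation}\label{eq:coloops}
\bigl|\{x\in V: x\notin\cl(V\setminus\{x\})\}\bigr|\le h(V).
\end{equation}

We can now state the results.

\begin{theorem}\label{thm:n}
For every $\varepsilon>0$ and every sufficiently large $n$, there is a polymatroid function on $n$ elements that no matroid rank sum approximates within a factor better than $n^{1/4-\varepsilon}$.
\end{theorem}

\begin{theorem}\label{thm:k}
Every $f\in\cP_{n,k}$ is $k$-approximated by a matroid rank sum. Moreover, for every $\varepsilon>0$, every sufficiently large $k$ and every $n\ge k^4$, there is an $f\in\cP_{n,k}$ such that, for all $D\ge1$, no $D$-granular sum approximates $f$ within a factor better than $k^{1-\varepsilon}/D$.
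\end{theorem}

Theorem~\ref{thm:n} follows from Theorem~\ref{thm:k} with $D=1$ and $k=\lfloor n^{1/4}\rfloor$. In Section~\ref{sec:main} we derive Theorem~\ref{thm:k} from a lemma about a set system. That lemma is proved in Sections~\ref{sec:system}, \ref{sec:span} and~\ref{sec:poly}.

\section{Approximating Monotone Submodular Functions by Matroid Rank Sums}\label{sec:main}

Throughout the proofs, $T\ge2$ is a fixed integer and
\[
m=2^d,\qquad K=m^{1/T},\qquad L=\{0,1\}^d ,
\]
where $d$ is sufficiently large in terms of $T$. Asymptotic notation refers to $d\to\infty$ with $T$ fixed. In particular, every polynomial in $d$ is eventually smaller than $K$.

We begin by stating two lemmas. The first is the main technical result of the paper.

\begin{lemma}\label{lem:system}
There is a non-empty index set $\cV$ with $|\cV|\le2^K$, and there are sets $A_v,C_v\subseteq L$ with $|C_v|\ge m/2$ for $v\in\cV$, such that the following hold.
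\begin{enumerate}
\item[(a)] For every granular function $h$ on $L$, if $v\in\cV$ and $x\in L$ are independent and uniform, then
\[
\Pr[h(x\mid A_v)>0]\le 3K^2h(L)/m .
\]
\item[(b)] There is a polymatroid function $f_0$ on $L$ with $f_0(L)\le K^{11}$, with $f_0(\{x\})\ge1$ for all $x\in L$, and with $f_0(x\mid A_v)\ge1$ for all $v\in\cV$ and $x\in C_v$.
\end{enumerate}
\end{lemma}

For each $v\in\cV$ we will choose a partition of $[m^3]$ into $m^2$ parts of size $m$. A \emph{block} $p$ consists of an index $v(p)\in\cV$ and a part $I_p$ of the partition chosen for $v(p)$. The \emph{overlap} of a set $J$ of blocks is
\[
\omega(J)=\sum_{p\in J}|I_p|-\Bigl|\bigcup_{p\in J}I_p\Bigr| .
\]
Put $\mu=\lceil3K\rceil$. The second lemma is a routine expansion estimate, proved in Appendix~\ref{app:expansion}.

\begin{lemma}\label{lem:expansion}
The partitions can be chosen so that $\omega(J)\le\mu|J|$ whenever $|J|\le2m$.
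\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:k}]
\hspace*{\fill}\\
{\bf Upper Bound:} Take $g(S)=k\min\{1,|S|\}$.

\medskip\noindent{\bf Lower Bound:} We may assume $\varepsilon<1$. Let $T=\lceil14/\varepsilon\rceil$, and let $m$ be the largest power of two that is at most $k$. It suffices to construct $f$ on the ground set $U=[m^3]\times L$, which has $m^4\le n$ elements. Any further elements can be made parallel copies of an existing one.

For $S\subseteq U$ let $S_i=\{x:(i,x)\in S\}$, and define $\phi(S)=\sum_if_0(S_i)$. For a block $p$ let $P_p=I_p\times A_{v(p)}$, and let $P(J)=\bigcup_{p\in J}P_p$. Put $a=(K^{11}+1)\mu$, so that $a\le K^{13}$, and define
\[
F(J,S)=\phi(S\cup P(J))-\sum_{p\in J}\bigl(\phi(P_p)-a\bigr).
\]
Since $\phi$ is monotone and submodular, $F$ is monotone in $S$ and satisfies
\begin{equation}\label{eq:joint}
F(J,S)+F(J',S')\ge F(J\cup J',S\cup S')+F(J\cap J',S\cap S').
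\end{equation}
Moreover, whenever $|J|\le2m$,
\begin{equation}\label{eq:Flower}
F(J,S)\ge F(J,\emptyset)\overset{\text{(i)}}{\ge}a|J|-K^{11}\omega(J)\overset{\text{(ii)}}{\ge}\mu|J| .
\end{equation}
For (i), an index $i$ that lies in $j\ge1$ blocks of $J$ contributes at most $(j-1)K^{11}$ to $\sum_{p\in J}\phi(P_p)-\phi(P(J))$. For (ii), apply Lemma~\ref{lem:expansion}. We now set
\[
\bar f(S)=\min\Bigl\{m,\ \min_{|J|\le m}F(J,S)\Bigr\},
\qquad
f(S)=\min_{S'\subseteq S}\bigl(\bar f(S')+|S\setminus S'|\bigr).
\]

We first show that $f\in\cP_{m^4,m}$. The function $\bar f$ is monotone. By (\ref{eq:Flower}) and Lemma~\ref{lem:system}(b), it vanishes on $\emptyset$ and is at least $1$ on singletons. To check submodularity, take $S,S'\subseteq U$. If $\bar f(S)=m$ or $\bar f(S')=m$, the inequality follows from monotonicity. Otherwise apply (\ref{eq:joint}) to minimizers $J$ and $J'$. The last term of (\ref{eq:joint}) is at least $\bar f(S\cap S')$. The term before it is at least $\bar f(S\cup S')$, by definition if $|J\cup J'|\le m$, and by (\ref{eq:Flower}) if $m<|J\cup J'|\le2m$. So $\bar f$ is a polymatroid function. Its convolution $f$ with cardinality is then also a polymatroid function~\cite[Chapter~44]{Schrijver03}. All singleton values of $f$ equal $1$, and $f\le\bar f\le m$.

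Next we estimate three kinds of values. Taking $J=\{p\}$ and $J=\emptyset$ gives, respectively,
\begin{equation}\label{eq:small}
f(P_p)\le K^{13}\qquad\text{and}\qquad f(\{i\}\times L)\le K^{11}.
\end{equation}
In the other direction, we claim that
\begin{equation}\label{eq:large}
f(I_p\times\{x\})\ge m-\mu\ge m/2\qquad\text{for all }x\in C_{v(p)} .
\end{equation}
Let $I\subseteq I_p$ and $|J|\le m$. At most $\omega(J\cup\{p\})\le\mu(|J|+1)$ indices of $I$ lie in a block of $J\setminus\{p\}$. For every other $i\in I$, the set $P(J)_i$ is either empty or equal to $A_{v(p)}$, so adding $x$ to it raises $f_0$ by at least $1$. With (\ref{eq:Flower}) we obtain
\[
F(J,I\times\{x\})\ge\mu|J|+|I|-\mu(|J|+1)=|I|-\mu .
\]
Thus $\bar f(I\times\{x\})\ge|I|-\mu$ for every $I\subseteq I_p$, which proves (\ref{eq:large}).

Finally, we exhibit a linear inequality that every $D$-granular function $h$ on $U$ satisfies. Choose a block $p$ and a point $x\in L$ independently and uniformly. Then
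\begin{align}
\EE\,h(I_p\times\{x\})
&\overset{\text{(i)}}{\le}\EE\,h(P_p)+\EE\sum_{i\in I_p}h\bigl((i,x)\bigm|\{i\}\times A_{v(p)}\bigr)\notag\\
&\overset{\text{(ii)}}{\le}\EE\,h(P_p)+3DK^2\cdot\frac1{m^3}\sum_{i\in[m^3]}h(\{i\}\times L).\label{eq:linear}
\end{align}
Here (i) uses monotonicity and submodularity. For (ii), note that if $i$ is uniform in $I_p$, then $(v(p),i)$ is uniform in $\cV\times[m^3]$. The sum has $m$ terms, each at most $D$, and Lemma~\ref{lem:system}(a) applies to the restriction of $h$ to each $\{i\}\times L$.

Since (\ref{eq:linear}) is linear in $h$, it holds for every $D$-granular sum $g$. Suppose that $f\le g\le\theta f$. The point $x$ lies in $C_{v(p)}$ with probability at least $1/2$, so (\ref{eq:small}), (\ref{eq:large}) and (\ref{eq:linear}) give
\[
m/4\le\theta\,(K^{13}+3DK^{13}).
\]
Hence $\theta\ge m^{1-13/T}/(16D)$. As $m>k/2$ and $13/T<\varepsilon$, this is at least $k^{1-\varepsilon}/D$ for large $k$.
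\end{proof}

\section{Constructing the Set System}\label{sec:system}

In this section we define the sets of Lemma~\ref{lem:system}. We use the parameters
\[
c=4T^2,\qquad s=96cd^2,\qquad\sigma=2s^T,\qquad t=2d ,
\]
all of which are bounded by polynomials in $d$. The first ingredient is a small family of sparse sets that tend to span.

\begin{lemma}\label{lem:labels}
There is a set $\cH$ of \emph{labels} with $\log|\cH|=d^{O(1)}$, there are sets $B_H\subseteq L$ with $|B_H|\le m/(2\sigma)$ for $H\in\cH$, and there is a number $\Xi=m^{o(1)}$, such that the following holds. For $\bH=(H_1,\dots,H_c)\in\cH^c$ write $B_{\bH}=B_{H_1}\cap\dots\cap B_{H_c}$. For every granular function $h$ on $L$ and every $E\subseteq L$, all but at most $4\Xi\,h(L)$ elements $e\in E$ satisfy
\[
\Pr_{\bH\in\cH^c}\bigl[e\in\cl(E\cap B_{\bH})\bigr]\ge1/2 .
\]
\end{lemma}

\begin{proof}
Let $q=d+1$ and $\ell=q\lceil\ln(16c\sigma)\rceil$. An \emph{affine map} is a function $L\to\mathbb{Z}_q$ of the form $x\mapsto a_0+a_1x_1+\dots+a_dx_d$. A label is a sequence of $\ell$ affine maps. Let $B^*_H$ be the set of points at which no map of $H$ vanishes. Put $B_H=B^*_H$ if $|B^*_H|\le m/(2\sigma)$, and $B_H=\emptyset$ otherwise.

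A uniform $\bH\in\cH^c$ consists of independent uniform affine maps $\alpha_1,\dots,\alpha_{c\ell}$. Let $B^*$ be the set of points at which none of them vanishes, and let $J_e=\{i:\alpha_i(e)=0\}$. We have $\EE|B^*_H|=m(1-1/q)^{\ell}\le m/(16c\sigma)$ and $\EE|J_e|=c\ell/q$. By Markov's inequality, each of the events $B_{\bH}\ne B^*$ and $|J_e|>8c\ell/q$ has probability at most $1/8$. So an element $e$ that violates the conclusion satisfies
\begin{equation}\label{eq:violate}
\Pr\bigl[\,|J_e|\le8c\ell/q\ \text{ and }\ e\notin\cl(E\cap B^*)\bigr]\ge1/4 .
\end{equation}

Fix $J\subseteq[c\ell]$. For independent uniform affine maps $\beta_1,\dots,\beta_{c\ell}$, let
\[
V_J=\bigl\{x\in E:\ \{i:\beta_i(x)=0\}=J\bigr\}.
\]
This random set does not depend on $e$. For $e\in E$, let $\delta_e(x)$ be the Hamming distance from $e$ to $x$, taken modulo $q$. It is an affine map, and it vanishes only at $e$ because $q>d$. Put $\alpha_i=\beta_i+\delta_e$ for $i\in J$ and $\alpha_i=\beta_i$ for $i\notin J$. The maps $\alpha_i$ are again independent and uniform. Under this coupling, $J_e=J$ holds exactly when $e\in V_J$, and we always have $V_J\setminus\{e\}\subseteq E\cap B^*$. By (\ref{eq:coloops}),
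\[
\sum_{e\in E}\Pr\bigl[J_e=J,\ e\notin\cl(E\cap B^*)\bigr]
\le\sum_{e\in E}\Pr\bigl[e\in V_J,\ e\notin\cl(V_J\setminus\{e\})\bigr]\le h(L).
\]
Let $\Xi$ be the number of sets $J\subseteq[c\ell]$ with $|J|\le8c\ell/q$. Summing over these sets shows that at most $4\Xi\,h(L)$ elements satisfy (\ref{eq:violate}). Finally, $\Xi\le(c\ell+1)^{8c\ell/q}=2^{O(\log^2d)}=m^{o(1)}$.
\end{proof}

\paragraph{The tree.}
Let $W=m|\cH|^c$. For $0\le j<T$ let $N_j=W^{7\cdot2^{T-1-j}}$, so that
\begin{equation}\label{eq:degrees}
N_j=W^7\prod_{i>j}N_i .
\end{equation}
Take a rooted tree of depth $T$ in which every node of depth $j<T$ has $N_j$ children. Label the children of each node so that every label in $\cH$ is used equally often. The tree has at most $2N$ nodes, where $N=N_0\cdots N_{T-1}$. Two nodes are \emph{incomparable} if neither lies on the path from the root to the other.

For every node $u$, independently choose a uniform permutation $\pi_u$ of $L$ and a uniform subset $R_u\subseteq L$. We assign a set $L_u$ to each node. The root receives $L$. A child $u'$ of $u$ with label $H$ receives
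\[
L_{u'}=L_u\cap\pi_u(B_H)\cap R_{u'} .
\]

\paragraph{The patterns.}
To \emph{expand} an internal node $u$, perform $4d$ independent \emph{rounds}. In each round choose a uniform $\bH\in\cH^c$. Then, for each of its $c$ labels, draw $24d$ children of $u$ with that label, independently and uniformly. This makes $s$ draws in total. Every draw of an internal node is expanded in turn with fresh randomness, so a node that is drawn twice is expanded twice.

A random \emph{pattern} is the full record of an expansion of the root. The \emph{nodes of the pattern} are the root and all nodes drawn. They form a subtree with at most $\sigma$ nodes, all of whose leaves have depth $T$.

Let $\cV$ be a list of $M=NW^4$ independent random patterns, chosen independently of all $\pi_u$ and $R_u$. Different entries of the list count as different patterns. Put $\lambda=\lceil3\log_2M\rceil$. Then $\lambda=d^{O(1)}$, and so $|\cV|\le2^K$. For $v\in\cV$ let $Q_v^j$ be the union of the sets $L_u$ over the nodes $u$ of $v$ of depth $j$. Thus $L=Q^0_v\supseteq Q^1_v\supseteq\dots\supseteq Q^T_v$. We define
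\[
A_v=Q_v^T\qquad\text{and}\qquad C_v=L\setminus Q_v^1 .
\]
Since $|Q^1_v|\le\sigma\cdot m/(2\sigma)$, we have $|C_v|\ge m/2$.

\paragraph{Certificates.}
There are too many matroids for a union bound over all of them. We therefore isolate the information about a matroid that the proof will use. A \emph{certificate} specifies a set $Y_u\subseteq L$ for every node $u$. For every internal node $u$ it also specifies a set $E_u\subseteq L$ and sets $F_{u,\bH}\subseteq L$ for $\bH\in\cH^c$. A pattern \emph{obeys} the certificate if each of its expansions, say of the node $u$, satisfies two conditions:
\begin{enumerate}
\item[(C1)] In each round, with labels $\bH$, every $x\in E_u\cap\pi_u(B_{\bH})$ lies in $Y_{u'}$ for some child $u'$ drawn in that round.
\item[(C2)] Every $x\in Y_u$ lies in $F_{u,\bH}$ for the labels $\bH$ of some round.
\end{enumerate}

The next lemma collects what we need from the random choices. Its proof consists of union bounds and is given in Appendix~\ref{app:random}.

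\begin{lemma}\label{lem:random}
With probability $1-o(1)$, all of the following hold.
\begin{enumerate}
\item[(P1)] For every internal node $u$, label $H$ and $x\in L$, at least a quarter of the children $u'$ of $u$ with label $H$ have $x\in R_{u'}$.
\item[(P2)] For any $t$ distinct non-root nodes, their sets $L_u$ have fewer than $\lambda$ common elements.
\item[(P3)] Any two incomparable nodes lie together in fewer than $d$ patterns of $\cV$.
\item[(P4)] Let $v_1,\dots,v_t\in\cV$ be distinct. Suppose there is a path starting at the root such that the common nodes of any two of these patterns are exactly the nodes of the path. Let $O_r$ be the union of the sets $L_u$ over the non-root nodes $u$ of $v_r$ whose parent is not on the path. Then $|O_1\cap\dots\cap O_t|<\lambda$.
\item[(P5)] If a random pattern obeys a certificate with probability at least $1-1/m$, then at least a $1-2/m$ fraction of the patterns in $\cV$ obey it.
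\end{enumerate}
\end{lemma}

From now on we fix an outcome with these five properties.

\section{Spanning Under Granular Functions}\label{sec:span}

In this section we prove part (a) of Lemma~\ref{lem:system}. For each node $u$ we find a set $Y_u$, containing nearly all of $L_u$, that is spanned by almost every expansion of $u$. It is essential that $Y_u$ does not depend on the expansion.

\begin{proof}[Proof of Lemma~\ref{lem:system}(a)]
Let $\rho=h(L)$. If $\rho=0$ there is nothing to prove. Otherwise $\rho\ge1$, since $h$ is granular.

We build a certificate from the leaves upwards. For a leaf $u$ let $Y_u=L_u$. Now let $u$ be an internal node. Call a label $H$ \emph{bad} for $x\in L_u$ if $x\in\pi_u(B_H)$ and fewer than one eighth of the children $u'$ of $u$ with label $H$ have $x\in Y_{u'}$. With $\eta=m^{-1/T^2}$, define
\begin{align*}
E_u&=\{x\in L_u:\ \text{at most an $\eta$ fraction of the labels are bad for }x\},\\
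F_{u,\bH}&=\cl\bigl(E_u\cap\pi_u(B_{\bH})\bigr),\\
Y_u&=\{x\in E_u:\ \Pr\nolimits_{\bH}[x\in F_{u,\bH}]\ge1/2\}.
\end{align*}

We start by showing that $Y_{\mathrm{root}}$ is large. Let $\xi_j$ be the maximum of $|L_u\setminus Y_u|$ over the nodes of depth $j$, so $\xi_T=0$. Let $u$ have depth $j<T$. If $H$ is bad for $x$, then by (P1) at least one eighth of the children $u'$ with label $H$ have $x\in L_{u'}\setminus Y_{u'}$. Hence each label is bad for at most $8\xi_{j+1}$ elements, and $|L_u\setminus E_u|\le8\xi_{j+1}/\eta$. Lemma~\ref{lem:labels}, applied after renaming the elements by $\pi_u$, gives $|E_u\setminus Y_u|\le4\Xi\rho$. Therefore $\xi_j\le8\xi_{j+1}/\eta+4\Xi\rho$. Since $\eta^{-T}=K$,
\begin{equation}\label{eq:noise}
|L\setminus Y_{\mathrm{root}}|\le4T\,(8/\eta)^T\,\Xi\rho\le K^2\rho .
\end{equation}

We continue by showing that a random pattern obeys this certificate with probability at least $1-1/m$. Consider one round in an expansion of $u$, and fix $x\in E_u$. All $c$ labels of the round are bad for $x$ with probability at most $\eta^c=m^{-4}$. Suppose instead that $x\in\pi_u(B_{\bH})$ and that some label of $\bH$ is not bad for $x$. Then the $24d$ draws for this label all fail to have $x\in Y_{u'}$ with probability at most $(7/8)^{24d}\le m^{-4}$. So $x$ violates (C1) in this round with probability at most $2m^{-4}$. Also, a fixed $x\in Y_u$ violates (C2) with probability at most $2^{-4d}=m^{-4}$. A pattern has at most $\sigma$ expansions, so the total probability of a violation is at most $\sigma(8d+1)m^{-3}\le1/m$. By (P5), at least a $1-2/m$ fraction of $\cV$ obeys the certificate.

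Suppose that $v$ obeys it. We claim that $Y_u\subseteq\cl(A_v)$ for every node $u$ of $v$. For leaves this holds by the definition of $A_v$. If it holds for the children drawn in an expansion of $u$, then (C1) gives $E_u\cap\pi_u(B_{\bH})\subseteq\cl(A_v)$ in every round. Hence $F_{u,\bH}\subseteq\cl(A_v)$ in every round, and (C2) gives the claim for $u$. Applying the claim at the root and using (\ref{eq:noise}), we conclude that
\[
\Pr[x\notin\cl(A_v)]\le\frac{K^2\rho}{m}+\frac2m\le\frac{3K^2\rho}{m}.\qedhere
\]
\end{proof}

\section{Avoiding Spanning Under a Polymatroid Function}\label{sec:poly}

In this section we prove part (b) of Lemma~\ref{lem:system}. We first give a general way to enforce marginal values. We are given many weight vectors $w$, and we want the marginal values at $S$ to dominate $w$ whenever $w(S)$ is small. The following lemma shows that this is cheap if, at every $S$, a known function already takes care of all but a few of the relevant vectors.

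\begin{lemma}\label{lem:absorb}
Let $R,b,\tau\ge1$, and let $f$ be a polymatroid function on $L$ with $f(L)\le R$. Let $(w_i)$ be a finite family of vectors in $[0,1]^L$. Suppose that each $i$ has a non-empty list $\Gamma_i$ of at most $b$ vectors in $\RR_+^L$, called its \emph{guards}, such that for every $S\subseteq L$:
\begin{enumerate}
\item[(G1)] If $y\in\Gamma_i$ and $y(S)<2$, then $f(x\mid S)\ge\max\{y(x),w_i(x)\}$ for all $x\notin S$.
\item[(G2)] At most $\tau$ indices $i$ satisfy both $w_i(S)<3$ and $y(S)>1$ for all $y\in\Gamma_i$.
\end{enumerate}
Then there is a polymatroid function $f'$ with $f'(L)\le C\tau b^2R^2$, where $C$ is an absolute constant, such that $f'(x\mid S)\ge w_i(x)$ whenever $w_i(S)\le1$ and $x\notin S$.
\end{lemma}

\begin{proof}
Let $\gamma(z)=\max\{0,3-z\}^3$. Fix a twice continuously differentiable $\chi:\RR\to[0,1]$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. Define
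\[
G_i(S)=\gamma(w_i(S))\prod_{y\in\Gamma_i}\chi(y(S)),
\qquad
\Psi(S)=4Rf(S)-f(S)^2 .
\]
By (G2), at most $\tau$ of the functions $G_i$ are non-zero at any given set.

Fix $S$ and distinct $x,x'\notin S$. Write $\Delta_x$ and $\Delta_{xx'}$ for the first and the mixed second difference at $S$, and put $p=f(x\mid S)$ and $p'=f(x'\mid S)$. (The bounds on $\Delta_x$ below do not involve $x'$.) The map $z\mapsto4Rz-z^2$ is increasing on $[0,2R]$, and $f(S\cup\{x,x'\})\le f(S)+p+p'\le2R$. Therefore
\begin{equation}\label{eq:strict}
\Delta_x\Psi\ge2Rp\ge2p\qquad\text{and}\qquad\Delta_{xx'}\Psi\le-2pp' .
\end{equation}

Call $i$ \emph{free} if $y(S)\ge2$ for all $y\in\Gamma_i$. If $i$ is free, then $G_i=\gamma(w_i(\cdot))$ on all supersets of $S$. Since $\gamma$ is convex and non-increasing, $\Delta_xG_i\le0$ and $\Delta_{xx'}G_i\ge0$.

Suppose that $i$ is not free. Extend $G_i$, by the same formula, to the vectors $\mathbf 1_S+z\mathbf 1_x+z'\mathbf 1_{x'}$ with $z,z'\in[0,1]$. A guard with $y(S)\ge2$ contributes the constant factor $1$. By (G1), the argument of every other factor, including that of $\gamma$, has slope at most $p$ in $z$ and at most $p'$ in $z'$. The functions $\gamma$ and $\chi$ and their first two derivatives are bounded on $\RR_+$, and $0\le\chi\le1$. The product rule thus gives an absolute constant $C_1\ge1$ with
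\begin{equation}\label{eq:defect}
|\Delta_xG_i|\le C_1b^2p\qquad\text{and}\qquad|\Delta_{xx'}G_i|\le C_1b^2pp' .
\end{equation}

Let $\kappa=2C_1\tau b^2$ and $f'=\kappa\Psi-\sum_iG_i$. Then $f'(\emptyset)=0$ and $f'(L)\le4\kappa R^2$. At most $2\tau$ indices have $\Delta_xG_i\ne0$, and at most $4\tau$ have $\Delta_{xx'}G_i\ne0$. By (\ref{eq:strict}) and (\ref{eq:defect}),
\[
\Delta_{xx'}f'\le-2\kappa pp'+4\tau C_1b^2pp'=0
\qquad\text{and}\qquad
\Delta_xf'\ge\kappa p+\sum_{i\text{ free}}|\Delta_xG_i|\ge0 .
\]
So $f'$ is a polymatroid function. Now let $w_i(S)\le1$. If $i$ is not free, then $\Delta_xf'\ge p\ge w_i(x)$ by (G1). If $i$ is free, then $\Delta_xf'\ge|\Delta_xG_i|\ge w_i(x)$, because $\gamma'\le-3$ on $[0,2]$.
\end{proof}

We apply the lemma to the following weights. For a pattern $v\in\cV$, let
\[
w_v(x)=\begin{cases}K^{-j}&\text{if }x\in Q_v^j\setminus Q_v^{j+1}\text{ for some }0\le j<T,\\ 0&\text{if }x\in Q^T_v.\end{cases}
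\]
For a leaf $u$ of the tree, let $u_0,\dots,u_T=u$ be the path from the root. Define $w_u$ by the same formula with $L_{u_j}$ in place of $Q^j_v$. If $u$ is a leaf of $v$, then $w_v\le w_u$. For all $S\subseteq L$ and $0\le j<T$,
\begin{equation}\label{eq:outliers}
|S\setminus Q_v^{j+1}|\le K^jw_v(S)\qquad\text{and}\qquad|S\setminus L_{u_{j+1}}|\le K^jw_u(S).
\end{equation}
We treat single paths first. They will then serve as guards for the patterns.

\begin{claim}\label{cl:paths}
There is a polymatroid function $f_1$ with $f_1(L)\le K^5$ such that $f_1(x\mid S)\ge w_u(x)$ for every leaf $u$, every $S$ with $w_u(S)\le2K^2$, and every $x\notin S$.
\end{claim}

\begin{proof}
Fix $0\le j<T$. We apply Lemma~\ref{lem:absorb} to the function $\min\{3K,\,K^{-j-2}|S|\}$. The weight vectors are $\frac12K^{-j-2}\mathbf 1_{L\setminus L_z}$, one for each node $z$ of depth $j+1$. Each has the single guard $y=K^{-j-3}\mathbf 1_L$.

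If $y(S)<2$, then every $x\notin S$ has marginal value $K^{-j-2}$, so (G1) holds. Next, suppose that $t$ of the vectors give $S$ weight less than $3$. By (P2),
\[
|S|\le\lambda+6tK^{j+2}\le K^{j+3},
\]
that is, $y(S)\le1$. So (G2) holds with $\tau=t$.

We obtain a polymatroid function $f^{(j)}$ with $f^{(j)}(L)\le9CtK^2$. It satisfies $f^{(j)}(x\mid S)\ge\frac12K^{-j-2}$ whenever $z$ has depth $j+1$, $|S\setminus L_z|\le2K^{j+2}$ and $x\notin S\cup L_z$. By (\ref{eq:outliers}), the function $f_1=2K^2\sum_{j<T}f^{(j)}$ has the required marginal values. Also $f_1(L)\le18CTtK^4\le K^5$.
\end{proof}

\begin{claim}\label{cl:few}
Let $\Lambda=4\sigma t$. For every $S\subseteq L$, fewer than $d\Lambda^{T+1}$ patterns $v\in\cV$ satisfy both $w_v(S)<3$ and $w_u(S)>K^2$ for all leaves $u$ of $v$.
\end{claim}

\begin{proof}
Let $\cB$ be the set of these patterns, and suppose that $|\cB|\ge d\Lambda^{T+1}$. Call a node of depth $j$ \emph{heavy} if it lies in at least $d\Lambda^{T+1-j}$ patterns of $\cB$. The root is heavy. Let $z$ be a heavy node of largest depth $j$, and put $\nu=d\Lambda^{T+1-j}$. Let $\cB_z$ consist of the patterns of $\cB$ that contain $z$, so $|\cB_z|\ge\nu$.

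Every node off the path from the root to $z$ lies in at most $\nu/\Lambda$ patterns of $\cB_z$. For a descendant of $z$, this holds because no child of $z$ is heavy. For a node incomparable with $z$, it follows from (P3) and $d\le\nu/\Lambda$. We can therefore choose distinct $v_1,\dots,v_t\in\cB_z$ greedily so that no two share a node off the path. Indeed, each choice rules out at most $1+\sigma\nu/\Lambda\le\nu/(2t)$ patterns. Let $O_1,\dots,O_t$ be as in (P4), and let $u$ be a leaf of $v_1$ with $u_j=z$.

We claim that for $0\le i<T$,
\begin{equation}\label{eq:nearpath}
|S\setminus L_{u_{i+1}}|\le\lambda+3tK^{i+1}.
\end{equation}
For $i=T-1$ this is immediate from $K^T=m$. Let $i\le T-2$, and suppose that $x\in Q^{i+2}_{v_r}\setminus L_{u_{i+1}}$. Then $x$ lies in the set of some node of $v_r$ of depth $i+2$. The set of the parent of this node also contains $x$, so the parent is not $u_{i+1}$. No other node of depth $i+1$ can lie on the path. Hence $x\in O_r$. It follows that
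\[
|S\setminus L_{u_{i+1}}|\le|O_1\cap\dots\cap O_t|+\sum_{r=1}^t|S\setminus Q^{i+2}_{v_r}|,
\]
and (\ref{eq:nearpath}) follows from (P4) and (\ref{eq:outliers}). Consequently
\[
w_u(S)\le\sum_{i<T}K^{-i}|S\setminus L_{u_{i+1}}|\le T(\lambda+3tK)\le K^2,
\]
which contradicts $v_1\in\cB$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:system}(b)]
Apply Lemma~\ref{lem:absorb} to $f_1$ and the vectors $(w_v)_{v\in\cV}$, with $R=K^5$ and $b=\sigma$. The guards of $v$ are the vectors $w_u/K^2$, for the leaves $u$ of $v$. Condition (G1) follows from Claim~\ref{cl:paths} and $w_v\le w_u$. Condition (G2) holds with $\tau=d\Lambda^{T+1}=d^{O(1)}$ by Claim~\ref{cl:few}.

Let $f_2$ be the resulting function, and put $f_0(S)=f_2(S)+\min\{1,|S|\}$. Every singleton has value at least $1$, and $f_0(L)\le d^{O(1)}K^{10}\le K^{11}$. Finally, $w_v(A_v)=0$, and every $x\in C_v$ lies outside $A_v$ and has $w_v(x)=1$. Hence $f_0(x\mid A_v)\ge1$.
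\end{proof}

\section{Future Directions}

Two questions remain. The first is the exact exponent in terms of $n$, which we have not determined. Our bound is essentially optimal for the range of the function, so a better exponent requires a larger range relative to the ground set. We use $k^3$ disjoint copies of a set of size $k$. Can the bound $k^{1-\varepsilon}$ be obtained with about $k^3$ elements, which would match the lower bound for coverage functions in~\cite{DDSSS13}?

The second concerns sums of gross substitutes functions. A single such function can have marginal values at many scales, so inequality (\ref{eq:coloops}) is not available. We do not know whether these sums approximate our hard functions well.

\appendix

\section{Proof of Lemma~\ref{lem:expansion}}\label{app:expansion}

\begin{proof}
For each $v\in\cV$, independently choose a uniform ordering of $[m^3]$ and cut it into $m^2$ consecutive parts of size $m$. A block is specified by $v$ and the position of its part. There are $|\cV|m^2\le2^{2K}$ blocks.

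Fix a set $J$ of $j$ blocks, where $1\le j\le2m$, and reveal their $jm$ entries one at a time. The overlap $\omega(J)$ is the number of entries that repeat an earlier one. Given the past, each entry is uniform among at least $m^3-2m^2\ge m^3/2$ values, of which at most $2m^2$ have appeared. So it is a repeat with probability at most $4/m$. Therefore
\[
\Pr[\omega(J)\ge\mu j]\le\binom{jm}{\mu j}\Bigl(\frac4m\Bigr)^{\mu j}\le\Bigl(\frac{4e}{\mu}\Bigr)^{\mu j}\le2^{-3Kj}.
\]
The sum over all $J$ is at most $\sum_{j\ge1}2^{2Kj}2^{-3Kj}<1$.
\end{proof}

\section{Proof of Lemma~\ref{lem:random}}\label{app:random}

\begin{proof}
We show that each property fails with probability $o(1)$. Recall that the tree has at most $2N\le M=W^{O(1)}$ nodes. The choices $t=2d$ and $\lambda\ge3\log_2M$ give
\begin{equation}\label{eq:union}
M^t\,m^{\lambda}\,2^{-t\lambda}=M^{2d}\,2^{-d\lambda}\le M^{-d}.
\end{equation}

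\noindent{\bf (P1):} An internal node has at least $W^6$ children with each label. By Hoeffding's inequality, the property fails for a fixed triple $(u,H,x)$ with probability at most $\exp(-W^6/8)$. There are $W^{O(1)}$ triples.

\medskip\noindent{\bf (P2):} A fixed set of $\lambda$ elements lies in the sets $R_u$ of $t$ fixed distinct nodes with probability $2^{-t\lambda}$. Since $L_u\subseteq R_u$ for non-root nodes, (\ref{eq:union}) bounds the probability of failure.

\medskip\noindent{\bf (P3):} The paths to two incomparable nodes pass through two distinct siblings. It therefore suffices to treat siblings $u'$ and $u''$, say of depth $j+1$. A random pattern makes at most $\sigma$ draws at this depth. A given draw returns $u'$ with probability $1/(N_0\cdots N_j)$. Conditioned on this, another given draw returns $u''$ with probability at most $|\cH|/N_j$, because it is uniform among $N_j/|\cH|$ nodes once its parent and label are known. By (\ref{eq:degrees}), the expected number of patterns in $\cV$ that contain both siblings is at most
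\[
\frac{M\sigma^2|\cH|}{N_0\cdots N_j\cdot N_j}=\frac{\sigma^2|\cH|}{W^3}\le\frac1W .
\]
The patterns are independent, so $d$ or more of them contain both siblings with probability at most $W^{-d}$. There are $W^{O(1)}$ pairs of siblings.

\medskip\noindent{\bf (P4):} Condition on $\cV$, and fix $v_1,\dots,v_t$ as in the statement. These patterns determine the path. For an internal node $z$ of $v_r$ off the path, let $B(z)$ be the union of the sets $B_H$ over the labels of the children of $z$ in $v_r$. Then
\[
O_r\subseteq\bigcup_z\pi_z(B(z))\qquad\text{and}\qquad\sum_z|B(z)|\le\sigma\cdot\frac{m}{2\sigma}=\frac m2,
\]
where $z$ ranges over these nodes of $v_r$. A fixed set of $i$ elements lies in $\pi_z(B(z))$ with probability at most $(|B(z)|/m)^i$. Now fix $I\subseteq L$ with $|I|=\lambda$, and sum over all ways of assigning the elements of $I$ to the nodes $z$. This gives
\[
\Pr\Bigl[I\subseteq\bigcup_z\pi_z(B(z))\Bigr]\le\Bigl(\sum_z\frac{|B(z)|}{m}\Bigr)^{\lambda}\le2^{-\lambda}.
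\]
For different $r$ these events involve different permutations, so they are independent. Thus (\ref{eq:union}) again bounds the probability of failure.

\medskip\noindent{\bf (P5):} Condition on all $\pi_u$ and $R_u$. A certificate specifies at most $3|\cH|^c$ subsets of $L$ for each node, so there are at most $2^{6NW}$ certificates. For a fixed certificate, Hoeffding's inequality shows that the obeying fraction of $\cV$ falls more than $1/m$ below its mean with probability at most $\exp(-2M/m^2)\le\exp(-2NW^2)$. A union bound completes the proof.
\end{proof}

\end{document}
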